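# The Relaxed Linear Program for Affine Systems with Quadratic Input Cost: A Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed linear program (LP) of data-driven control exchanges the minimum and the expectation in the Bellman equation. It is known to return the optimal policy for affine systems with quadratic cost. In this letter, we prove a converse. We consider stabilizable affine systems with invertible dynamics, a cost that is quadratic in the input, and one fixed nondegenerate Gaussian noise. The state cost is quadratically coercive and has controlled second differences, but it need not be convex or continuous. We show that either the optimal policy is affine and the relaxed LP returns it, or the relaxed LP returns a suboptimal input at almost every state. Then, for controllable systems, we show that the biased LPs obtained by averaging data preserve the policy at $n$ noise levels, including the true one, only if the cost is quadratic almost everywhere. Here $n$ is the state dimension.

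## I. Introduction

The linear programming approach describes the solution of an optimal control problem as the largest function that satisfies a family of Bellman inequalities [1]–[3]. For stochastic systems, the inequalities for the $Q$-function are not linear, because a minimum sits inside an expectation. Martinelli, Gargiani and Lygeros [4] proposed to exchange the two operations. The resulting *relaxed LP* has one unknown function and one family of constraints, which can be estimated from observed transitions.

The exchange changes the $Q$-function, so the method rests on the hope that it does not change the minimizer. The authors in [4] prove this for linear-quadratic problems, observe similar behavior in a nonlinear experiment, and propose to study larger classes of dynamics and costs. The letter [5] extends the result to affine systems with generalized quadratic cost. It also shows that the policy survives a second bias, which arises when constraints are synthesized by averaging data. Later work has addressed the boundedness of sampled LPs [6], [7]. To our knowledge, no necessary condition for policy preservation is available.

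The question is related to certainty equivalence [8], which is studied at the level of one Bellman recursion in [9] for a scalar dual control problem. Problems with a prescribed quadratic value function and a nonlinear optimal policy are constructed in [10], [11]. These works do not treat the relaxed operator.

A converse faces two difficulties. Only one noise law is given, so no expansion in the noise is possible. Moreover, with fewer inputs than states, the policy does not reveal the part of the cost-to-go that the input cannot affect. We address the first difficulty by continuing the optimality conditions to complex states. This use of zero-free entire functions is modeled on the proof of Cramér's theorem [12]. Analyticity under Gaussian noise has also been used for Witsenhausen's problem [13]. We address the second difficulty with a maximum principle for the linearized Monge–Ampère equation.

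Our results hold under Assumptions 1–3 below. These require stabilizability, invertible dynamics, a quadratic input cost, a coercive state cost with controlled second differences, and a noise with a Gaussian component and a zero-free characteristic function. The contributions are the following:

- In Section III, we prove two rigidity properties of the error made by exchanging minimum and expectation;
- In Section IV, we show that the relaxed LP returns an optimal input on a set of states of positive measure if and only if the optimal policy is affine. Examples show that the conclusion can fail for singular dynamics, for other noise laws and for nonlinear dynamics;
- In Section V, for Gaussian noise and controllable systems, we prove a converse to the result of [5] on synthesized inequalities.

**Notation.** We write $\delta_hf=f(\cdot+h)-f$ and $\Delta_hf=f(\cdot+h)+f(\cdot-h)-2f$, and $\partial_\lambda$ for the derivative along $\lambda$. For a random vector $\xi$, let $P_\xi f(y)=\mathbb E f(y+\xi)$. A *quadratic* is a polynomial of degree at most two. Given $B\in\mathbb R^{n\times m}$, a *fibre* is a set $z+\operatorname{im}B$. A function is *$B$-invariant* if it is constant on each fibre, and *$B$-quadratic* if it is a quadratic plus a $B$-invariant function. The constant $C$ may change from line to line. We often use that Lipschitz maps of $\mathbb R^n$ preserve null sets, and that a real-analytic function vanishing on a non-null set is zero.

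## II. Optimal Control of Affine Systems with Non-Quadratic State Cost

We first state the problem and describe the two operations in the Bellman equation. We then characterize the exact and the relaxed $Q$-function.

### A. Stochastic Optimal Control

Consider the dynamics and stage-cost

$$x^+=Ax+Bu+c+\psi,\qquad \ell(x,u)=g(x)+\tfrac12|u-Kx-k|^2, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, i.i.d. noise $\psi$ and discount factor $\gamma\in(0,1)$. The mean of the noise is absorbed in $c$. Any positive definite input weight reduces to (1) by a linear change of input. Thus (1) contains the strictly convex generalized quadratic costs of [5]. We set

$$F=A+BK,\qquad \mathcal Ax=Fx+Bk+c,$$

so that $Ax+Bu+c=\mathcal Ax+B\tilde u$ with $\tilde u=u-Kx-k$.

**Definition 1.** The class $\mathcal C$ consists of the measurable, locally bounded $f:\mathbb R^n\to\mathbb R$ such that, for some $L$,

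$$-L\le\Delta_hf(x)\le L(1+|h|^2)\qquad\forall x,h. \tag{2}$$

This class contains every sum of a convex function with Lipschitz gradient, a convex Lipschitz function and a bounded measurable function. It therefore allows norm penalties and discontinuous obstacle costs. Each $f\in\mathcal C$ satisfies

$$-C(1+|x|)\le f(x)\le C(1+|x|^2), \tag{3}$$

where $C$ depends only on $L$ and $\sup_{|x|\le1}|f|$. For the upper bound, sum (2) along a ray in steps of length at most one. For the lower bound, iterate $f(2x)-b\ge2(f(x)-b)$ with $b=f(0)+L$.

**Definition 2.** A zero-mean random vector is *admissible* if it is the sum of a nondegenerate Gaussian vector and an independent vector, possibly zero, that has finite second moment and a characteristic function without real zeros.

**Assumption 1.** The pair $(\sqrt\gamma A,\sqrt\gamma B)$ is stabilizable, and $A$ and $F$ are invertible.

**Assumption 2.** The function $g\in\mathcal C$ is nonnegative and lower semicontinuous, and $g(x)\ge\varepsilon|x|^2-C$ for some $\varepsilon>0$.

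**Assumption 3.** The noise $\psi$ is admissible.

These assumptions are in force throughout, except in the three examples. We denote by $v^*$ the optimal discounted cost and set $q^*(x,u)=\ell(x,u)+\gamma\mathbb Ev^*(x^+)$.

### B. Expectation and Minimization

Let $\mathcal E$ be the space of real functions $V$ that extend to entire functions on $\mathbb C^n$ with

$$\|\nabla^2V(x+iy)\|\le Ce^{C|y|^2}.$$

In particular, their Hessians are bounded on $\mathbb R^n$.

**Lemma 1.** Let $\xi$ be admissible.

(i) If $f\in\mathcal C$, then $P_\xi f\in\mathcal C\cap\mathcal E$.

(ii) Let $f$ be a difference of two members of $\mathcal C$. If $P_\xi f$ is zero, $B$-invariant or $B$-quadratic, then $f$ agrees a.e. with a function of the same kind. If $f$ is continuous, it is itself of that kind.

*Proof.* (i) Averaging preserves (2). Split the Gaussian component in two halves and write $P_\xi=NP'N$, where $N$ is convolution with a centered Gaussian density $\phi$. Since $\nabla^2\phi$ is even and has zero integral,

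$$\nabla^2Nf(x)=\tfrac12\int\Delta_hf(x)\,\nabla^2\phi(h)\,dh$$

is bounded. Hence $\nabla^2P_\xi f$ is the Gaussian convolution of a bounded function. The claim follows from $|\phi(x+iy)|\le\phi(x)e^{C|y|^2}$.

(ii) Wiener's theorem states that convolution with an integrable function whose Fourier transform has no zeros is injective on $L^\infty$ [14, Ch. 9]. If $P_\xi f=0$, applying it to $NP'$ gives $\nabla^2Nf=0$. Then $Nf$ is affine, so $Nf=NP'Nf=0$. Taking Fourier transforms gives $f=0$ a.e. If $P_\xi f-p$ is $B$-invariant for a quadratic $p$, apply this to $\delta_{Bu}(f-p)$ for each $u$, noting that $P_\xi p-p$ is constant. ∎

Minimization over the input is described by

$$\mathcal Sf(z)=\min_u\big\{\tfrac12|u|^2+f(z+Bu)\big\}.$$

**Lemma 2.** Let $f\in\mathcal C$ be continuous. Then the minimum is attained, and $\mathcal Sf$ is a continuous member of $\mathcal C$. Moreover:

(i) If $\tilde f(y)=f(y+a)-\zeta^\top y+d(y)$ with $d$ $B$-invariant, then

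$$\mathcal S\tilde f(z)=\mathcal Sf(z+a+BB^\top\zeta)-\zeta^\top z-\tfrac12|B^\top\zeta|^2+d(z). \tag{4}$$

(ii) If $\nabla f$ is Lipschitz, then $\mathcal Sf$ is locally Lipschitz. For any minimizer $u$ at $z$, the point $y=z+Bu$ satisfies

$$u=-B^\top\nabla f(y),\qquad z=\Phi_f(y):=y+BB^\top\nabla f(y),$$

and $\nabla\mathcal Sf(z)=\nabla f(y)$ whenever the left-hand side exists.

(iii) If $f$ is $B$-quadratic, the minimizer is unique and affine in $z$, and $\mathcal Sf-f$ is a quadratic.

*Proof.* By (3), we may restrict the minimization to $|u|\le C(1+|z|)$. This gives attainment and continuity. Using the minimizer for $z$ at $z\pm h$ gives the upper bound in (2). Using the average of the minimizers for $z\pm h$ at $z$ gives the lower bound.

Item (i) follows by completing the square. In (ii), $\mathcal Sf$ is locally a minimum of equi-Lipschitz functions. The formulas follow from stationarity in $u$, and from the fact that $\frac12|u|^2+f(\cdot+Bu)$ touches $\mathcal Sf$ from above at $z$. In (iii), the quadratic part of $f$ is convex on fibres by (3), so we minimize a strictly convex quadratic. ∎

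### C. Relaxed Bellman Operator Formulation

To cover the synthesized inequalities as well, we let the LP use any admissible noise $\bar\psi$. Following [4], [5], the relaxed LP maximizes a positively weighted integral of $q$ subject to

$$q(x,u)\le\ell(x,u)+\gamma\,\mathbb E\,q(Ax+Bu+c+\bar\psi,\,w)\qquad\forall x,u,w. \tag{5}$$

The unknown ranges over all measurable functions of at most quadratic growth. By the *solution* $\bar q$ we mean the pointwise largest feasible function. When $\bar\psi=\psi$, we write $\hat q$.

**Proposition 1.** The solution $\bar q$ exists, $v^*\in\mathcal C$, and

$$q^*(x,u)=\ell(x,u)+U(Ax+Bu+c),\qquad \bar q(x,u)=\ell(x,u)+\bar U(Ax+Bu+c).$$

Here $U=\gamma P_\psi v^*\in\mathcal C\cap\mathcal E$ and $\bar U\in\mathcal C$ satisfy

$$U=\gamma P_\psi g+\gamma(P_{F\psi}\,\mathcal SU)\circ\mathcal A, \tag{6}$$

$$\bar U=\gamma P_{\bar\psi}g+\gamma\sigma+\gamma(\mathcal S\,P_{A\bar\psi}\bar U)\circ\mathcal A, \tag{7}$$

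with $\sigma=\frac12\mathbb E|K\bar\psi|^2$. The function $\bar U$ is the only solution of (7) that is bounded below and has at most quadratic growth.

*Proof.* Choose $G$ such that $\sqrt\gamma(F+BG)$ is Schur. The policy $\tilde u=Gx$ has finite cost of quadratic growth. The stage-cost is nonnegative, lower semicontinuous and inf-compact, and the noise has a density. Under these conditions an optimal stationary policy exists, value iteration from zero converges to $v^*$, and $v^*$ solves the Bellman equation [2, §4.2]:

$$v=g+\mathcal S(\gamma P_\psi v)\circ\mathcal A. \tag{8}$$

Applying $\gamma P_\psi$ gives (6).

Let $(x_j,\tilde u_j)$ be the optimal process from $x$, and put $h_j=(F+BG)^jh$. The processes $(x_j\pm h_j,\tilde u_j\pm Gh_j)$ are feasible from $x\pm h$, which gives the upper bound in (2) for $v^*$. Averaging the optimal processes from $x+h$ and $x-h$, driven by the same noise, gives the lower bound.

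By coercivity, $\gamma^j\mathbb E|x_j|^2\to0$. Iterating along the optimal process shows that every subsolution of (8) of quadratic growth is at most $v^*$. Every solution that is bounded below is at least $v^*$, by monotonicity and convergence of value iteration.

Now let $q$ satisfy (5), and define $W(y)=\inf_w\mathbb Eq(y+\bar\psi,w)$, which is upper semicontinuous. Then $q\le\ell+\gamma W(Ax+Bu+c)$, and $W$ has quadratic growth because $A$ is invertible. Substituting this bound in the definition of $W$ gives

$$W\le P_{\bar\psi}g+\sigma+\mathcal S(\gamma P_{A\bar\psi}W)\circ\mathcal A .$$

Thus $W$ is a subsolution of (8) for the state cost $P_{\bar\psi}g+\sigma$ and the noise $A\bar\psi$. These data satisfy Assumptions 2 and 3. Let $\bar U/\gamma$ be their value function. Then $\gamma W\le\bar U$, so $q\le\bar q$. Equation (7) holds and makes $\bar q$ feasible. ∎

The auxiliary problem in this proof is that of a controller which sees the state one step late. Hence $\hat q-q^*$ is the price of this delay.

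## III. Exchanging Minimum and Expectation

When $\bar\psi=\psi$, equations (6) and (7) differ through the commutator

$$\mathcal Jf=\mathcal SP_{A\psi}f-P_{F\psi}\mathcal Sf .$$

Since $F\psi-A\psi\in\operatorname{im}B$, the two averages agree on $B$-invariant functions. For $\tilde f$ as in Lemma 2(i), with $d$ of quadratic growth, (4) therefore gives

$$\mathcal J\tilde f=\mathcal Jf(\cdot+a+BB^\top\zeta). \tag{9}$$

The second term of $\mathcal Jf$ is entire. The first involves inverting an entire map, which normally creates complex singularities. The next lemma turns this mismatch into a conservation law.

We use Alexandrov's theorem [15, Thm. 14.25]. It states that a finite convex function $\varphi$ is twice differentiable at almost every $s$, in the sense that all subgradients at $s'$ equal $\nabla\varphi(s)+\nabla^2\varphi(s)(s'-s)+o(|s'-s|)$.

**Lemma 3.** Let $V\in\mathcal C\cap\mathcal E$, $H\in\mathcal E$ and $z,\lambda\in\mathbb R^n$. Suppose that $\delta_{\tau\lambda}(\mathcal SV-H)$ is $B$-invariant for every $\tau\in\mathbb R$. Define

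$$\theta_\tau(r)=\tfrac12|r|^2+V(z+\tau\lambda+Br),$$

$$\varphi_\tau(s)=\max_r\{s^\top r-\theta_\tau(r)\}=\tfrac12|s|^2-\mathcal SV(z+\tau\lambda+Bs). \tag{10}$$

If $\varphi_0$ is twice differentiable at $s$, then so is every $\varphi_\tau$. The matrix $M(\tau)=\nabla^2\varphi_\tau(s)$ satisfies $M(\tau)\succeq C^{-1}I$, with $C$ independent of $s$ and $\tau$, and $\det M(\tau)$ does not depend on $\tau$.

*Proof.* By hypothesis, $\varphi_\tau(s)-\varphi_0(s)+\delta_{\tau\lambda}H(z+Bs)$ is constant in $s$. This proves the first claim and gives

$$r(\tau):=\nabla\varphi_\tau(s)=r(0)-B^\top\nabla\delta_{\tau\lambda}H(z+Bs),$$

$$M(\tau)=M(0)-B^\top\nabla^2\delta_{\tau\lambda}H(z+Bs)\,B. \tag{11}$$

Both extend to entire functions of $\tau$, and $\|M(\tau)\|\le C_se^{C|\operatorname{Im}\tau|^2}$ for a constant $C_s$.

A maximizer $r'$ in (10) at a point $s'$ is a subgradient of $\varphi_\tau$ at $s'$, and it satisfies $\nabla\theta_\tau(r')=s'$. Expanding this identity as $s'\to s$ yields

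$$\big[I+B^\top\nabla^2V(z+\tau\lambda+Br(\tau))B\big]\,M(\tau)=I \tag{12}$$

for real $\tau$. Since $M(\tau)\succeq0$ and $\nabla^2V$ is bounded on $\mathbb R^n$, we get $M(\tau)\succeq C^{-1}I$.

Both sides of (12) are entire, so (12) holds for complex $\tau$. Hence $\det M$ has no zeros. By Hadamard's theorem, a zero-free entire function of finite order is $e^p$ for a polynomial $p$ [16, Ch. 8]. On the real axis, $\det M$ is positive, bounded, and bounded away from zero. Thus $p$ is constant. ∎

**Lemma 4.** (i) A Lipschitz function that is affine on each fibre is a linear function plus a $B$-invariant one.

(ii) If $V\in\mathcal E$ is a quadratic on each fibre, then $V$ is $B$-quadratic.

*Proof.* (i) Write $f(z+Bs)=f(z)+\beta(z)^\top s$. Since $f(z+Bs)-f(z'+Bs)$ is bounded in $s$, the vector $\beta$ is constant. It is orthogonal to $\ker B$, so $\beta=B^\top\zeta$ for some $\zeta$.

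(ii) Each $\partial_\lambda V$ is Lipschitz and polynomial on fibres, hence affine on fibres. By (i), $B^\top\nabla V$ is affine. Therefore $V$ minus its second-order Taylor polynomial is $B$-invariant. ∎

**Proposition 2.** Let $V\in\mathcal C\cap\mathcal E$ and $H\in\mathcal E$. If $\mathcal SV-H$ is $B$-invariant, then $V$ is $B$-quadratic.

*Proof.* Fix $z$. The function $\varphi_0$ in (10) is smooth. Lemma 3 applies to every $\lambda=Bs'$, and then $M(\tau)=\nabla^2\varphi_0(s+\tau s')$. Hence $\det\nabla^2\varphi_0$ is a positive constant. The Jörgens–Calabi–Pogorelov theorem states that a smooth convex function on $\mathbb R^m$ with this property is a quadratic [17]. Since $\nabla\theta_0\circ\nabla\varphi_0$ is the identity, $\theta_0$ is a quadratic too. Lemma 4(ii) concludes the proof. ∎

Proposition 2 will suffice when $\operatorname{rank}B=n$. For general $B$ we need a maximum principle whose ellipticity may degenerate. Its proof is the sliding-paraboloid form of the Alexandrov–Bakelman–Pucci estimate [18].

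**Lemma 5.** Let $\varphi:\mathbb R^m\to\mathbb R$ be convex, with $M=\nabla^2\varphi\succeq C^{-1}I$ a.e. Let $e$ be real-analytic, with $\operatorname{Tr}(M^{-1}\nabla^2e)\le0$ a.e. If $e$ attains its infimum, then $e$ is constant.

*Proof.* Assume $e\ge0=e(0)$ and $e\not\equiv0$, so that $\{e=0\}$ is null. Take $\Lambda>0$ and $|\zeta|\le1$. A minimizer $s$ of $\Lambda e(s)+\frac12|s-\zeta|^2$ satisfies $\zeta=s+\Lambda\nabla e(s)$ and lies in

$$Z_\Lambda=\{s:\ |s|\le2,\ \ 2\Lambda e(s)\le1,\ \ I+\Lambda\nabla^2e(s)\succeq0\}.$$

Almost everywhere on $Z_\Lambda$, the arithmetic–geometric mean inequality gives

$$\det(I+\Lambda\nabla^2e)\le\det M\,\Big(\tfrac1m\operatorname{Tr}\big[M^{-1}(I+\Lambda\nabla^2e)\big]\Big)^m\le C^m\det M .$$

By the area formula, the volume of the unit ball is at most $C^m\int_{Z_\Lambda}\det M$. The Hessian determinant of a finite convex function is locally integrable [19, §4], and the measure of $Z_\Lambda$ tends to zero as $\Lambda\to\infty$. This is a contradiction. ∎

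**Proposition 3.** Let $U\in\mathcal C$ have Lipschitz gradient, and let $\lambda\in\mathbb R^n$. If $\delta_{\tau\lambda}\mathcal JU$ is $B$-invariant for every $\tau$, then $\delta_{\tau\lambda}\mathcal JU=0$ for every $\tau$.

*Proof.* The idea is to replace $U$ by a simpler function whose commutator has the same increments.

*Step 1: a compact family.* Choose $L$ such that $U$ satisfies (2) and $\nabla U$ is $L$-Lipschitz. Let $\Omega$ be the set of all $f$ with these two properties such that $f(0)=0$, $\nabla f(0)=0$ and

$$\delta_{\tau\lambda}\mathcal Jf=\delta_{\tau\lambda}\mathcal JU\qquad\forall\tau .$$

Put $H_f=P_{F\psi}\mathcal Sf\in\mathcal E$. The bounds (3) are uniform over these functions. Hence locally uniform convergence of $f$ implies convergence of $\mathcal SP_{A\psi}f$, and of $H_f$ with all its derivatives. By the Arzelà–Ascoli theorem, $\Omega$ is compact.

For $a\in\operatorname{im}B$, define $T_af(y)=f(y+a)-f(a)-\nabla f(a)^\top y$. By (4) and (9),

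$$\mathcal JT_af=\mathcal Jf(\cdot+\Phi_f(a)),\qquad H_{T_af}=H_f(\cdot+\Phi_f(a))+\text{an affine function}. \tag{13}$$

By Lemma 2(ii), $\Phi_f$ maps $\operatorname{im}B$ onto itself. The hypothesis then gives $T_0U\in\Omega$ and $T_a\Omega\subseteq\Omega$. By Zorn's lemma, there is a minimal nonempty closed set $\Omega_0\subseteq\Omega$ that is invariant under all $T_a$.

*Step 2: for every $f\in\Omega_0$, the function $\partial_\lambda H_f$ is affine on each fibre.* Fix $z$, and let $f$ minimize $\partial_\lambda^2H_f(z)$ over $\Omega_0$. By (13), the function $e(s)=\partial_\lambda^2H_f(z+Bs)$ has a global minimum at $s=0$.

Apply Lemma 3 with $V=P_{A\psi}f$ and $H=H_f$. Differentiate the constant $\log\det M(\tau)$ twice at $\tau=0$. By (11), $M''(0)=-\nabla^2e(s)$, so for almost every $s$,

$$\operatorname{Tr}(M^{-1}\nabla^2e)=-\|M^{-1/2}M'M^{-1/2}\|_F^2\le0 .$$

Lemma 5 shows that $e$ is constant, and hence $M'(0)=0$ for almost every $s$. By (11), this means that $\partial_\lambda H_f$ is affine on the fibre through $z$.

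The members of $\Omega_0$ with this last property form a nonempty closed set, which is invariant by (13). By minimality, it is all of $\Omega_0$. Since $z$ was arbitrary, the claim follows.

*Step 3: a symmetry.* Fix $f\in\Omega_0$ and $\tau$, and put $V=P_{A\psi}f$. By Lemma 4(i), $\partial_\lambda H_f(z)-\zeta^\top z$ is $B$-invariant for some $\zeta$. Integrating along $\lambda$ and using $\mathcal SV=H_f+\mathcal Jf$, we see that $\delta_{\tau\lambda}\mathcal SV(z)-\tau\zeta^\top z$ is $B$-invariant. Define

$$\tilde f(y)=f(y+\tau\lambda-\tau BB^\top\zeta)-\tau\zeta^\top y,\qquad\tilde V=P_{A\psi}\tilde f .$$

By (4), $\mathcal S\tilde V-\mathcal SV$ is $B$-invariant.

On a given fibre, form the functions $\theta_0,\tilde\theta_0$ of Lemma 3 from $V,\tilde V$. Their conjugates differ by a constant. At each point $s$ where the conjugates are differentiable, the common gradient $r$ is the maximizer for both, so $\nabla\theta_0(r)=s=\nabla\tilde\theta_0(r)$. These points $r$ form a non-null set, since $\nabla\theta_0$ is Lipschitz. By analyticity, $\nabla\theta_0=\nabla\tilde\theta_0$ everywhere.

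Thus $\tilde V-V$ is $B$-invariant, and so is $\tilde f-f$ by Lemma 1(ii). Two applications of (9) give

$$\mathcal Jf=\mathcal J\tilde f=\mathcal Jf(\cdot+\tau\lambda).$$

Since $f\in\Omega$, we conclude that $\delta_{\tau\lambda}\mathcal JU=0$. ∎

## IV. Policy Preservation for the Relaxed LP

We now return to the control problem. We call the LP (5) *locally exact* if $\bar q(x,\cdot)$ and $q^*(x,\cdot)$ have a common minimizer for all $x$ in some non-null set. This weak property has a global consequence.

Put $D=\bar U-U$. By (7),

$$D=\gamma(\mathcal SV-H)\circ\mathcal A, \tag{14}$$

where

$$V=P_{A\bar\psi}\bar U\in\mathcal C\cap\mathcal E,\qquad H=(U/\gamma-P_{\bar\psi}g-\sigma)\circ\mathcal A^{-1}\in\mathcal E .$$

In particular, $D$ is locally Lipschitz.

**Lemma 6.** If the LP (5) is locally exact, then $D$ is $B$-invariant.

*Proof.* Consider the points $y=Ax+Bu+c$, where $u$ is a common minimizer at $x$. They form a non-null set, because $\mathcal Ax=\Phi_U(y)$ and $\Phi_U$ is Lipschitz. At almost all of them $D$ is differentiable, and the two stationarity conditions give $B^\top\nabla D(y)=0$. By (14),

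$$(FB)^\top\nabla(\mathcal SV-H)(z)=0 \tag{15}$$

on a non-null set.

At any differentiability point $z$ of $\mathcal SV$, Lemma 2(ii) provides $y'$ with $z=\Phi_V(y')$ and $\nabla\mathcal SV(z)=\nabla V(y')$. Hence the analytic function $(FB)^\top(\nabla V-\nabla H\circ\Phi_V)$ vanishes on a non-null set, and therefore everywhere. The same representation now gives (15) at every differentiability point. So $B^\top\nabla D=0$ a.e. ∎

**Theorem 1 (Rigidity of the relaxed LP).** Under Assumptions 1–3, and with $\bar\psi=\psi$, the following are equivalent:

(i) the relaxed LP is locally exact;

(ii) $\hat q-q^*$ is constant;

(iii) there is an affine optimal policy;

(iv) $v^*$ agrees a.e. with a $B$-quadratic function.

If these conditions fail, then at almost every state every minimizer of $\hat q(x,\cdot)$ is suboptimal. Every measurable policy extracted from $\hat q$ then costs strictly more than $v^*$ from every initial state.

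*Proof.* By Lemma 1(ii), item (iv) holds if and only if $U$ is $B$-quadratic.

(i) ⇒ (iv). By Lemma 6, $D$ is $B$-invariant. Subtracting (6) from (7) gives

$$D\circ\mathcal A^{-1}=\gamma\,(\sigma+\mathcal JU+P_{A\psi}D). \tag{16}$$

Consider the subspace

$$\mathcal L=\{\lambda:\ \delta_{\tau\lambda}D=0\ \ \forall\tau\}\supseteq\operatorname{im}B .$$

If $\lambda\in F\mathcal L$, the left-hand side of (16) is constant along $\lambda$. Then

$$\delta_{\tau\lambda}\mathcal JU=-P_{A\psi}\,\delta_{\tau\lambda}D,$$

and the right-hand side is $B$-invariant. By Proposition 3 both sides vanish, and Lemma 1(ii) gives $\lambda\in\mathcal L$.

Thus $F\mathcal L\subseteq\mathcal L$. Since $F$ is invertible, $F\mathcal L=\mathcal L\supseteq\operatorname{im}B$. It follows that $D\circ\mathcal A^{-1}=\gamma(\mathcal SV-H)$ is $B$-invariant. By Proposition 2, $V$ is $B$-quadratic. By Lemma 1(ii), so are $\bar U$ and $U=\bar U-D$.

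(iv) ⇒ (ii). Write $U=p+d$, with $p$ a quadratic and $d$ $B$-invariant. Averaging changes the quadratics $p$ and $\mathcal Sp$ only by constants, and the two averages of $d$ agree. Hence $\mathcal JU$ is a constant $\iota$. Then $U+\gamma(\sigma+\iota)/(1-\gamma)$ solves (7), and it equals $\bar U$ by Proposition 1.

(ii) ⇒ (i) is immediate, and (iv) ⇒ (iii) is Lemma 2(iii).

(iii) ⇒ (iv). Let $\pi$ be affine and optimal, and put $y(x)=Ax+B\pi(x)+c$. Since $\Phi_U(y(x))=\mathcal Ax$, the affine map $y$ is injective, hence bijective. Moreover, $B^\top\nabla U(y(x))=Kx+k-\pi(x)$. So $B^\top\nabla U$ is affine, and $U$ is $B$-quadratic.

Finally, suppose that (i) fails, and let $\hat\pi$ be extracted from $\hat q$. Its cost satisfies $v_{\hat\pi}(x)\ge q^*(x,\hat\pi(x))>v^*(x)$ a.e. The next state has a density, so one more step of the dynamics gives strict inequality everywhere. ∎

**Corollary 1.** Under Assumptions 1–3, if the relaxed LP with $\bar\psi=\psi$ is locally exact, then

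$$g=g_0+h-\gamma(P_\psi h)\circ\mathcal A\quad\text{a.e.} \tag{17}$$

for a quadratic $g_0$ and a $B$-invariant $h$. In particular:

(i) if $\operatorname{rank}B=n$, the LP is locally exact if and only if $g$ is a.e. a quadratic;

(ii) if $B\ne0$ and $g$ is a quadratic plus a function $b$ that tends to zero at infinity, the LP is locally exact only if $b=0$ a.e.

*Proof.* Insert $v^*=p+h$ in (8) and use Lemma 2(iii) to obtain (17).

(i) Here $h$ is constant, which proves necessity. Changing $g$ on a null set affects neither $U$ nor $\bar U$, so sufficiency is the quadratic case [5].

(ii) Take a nonzero $\lambda\in\operatorname{im}B$ and put $\lambda'=F^{-1}\lambda$. By (17), $\delta_{j\lambda}\delta_{j^2\lambda}\delta_{j^3\lambda'}b=0$ a.e. for every integer $j$. As $j\to\infty$, the left-hand side tends to $-b$. ∎

The term $h-\gamma(P_\psi h)\circ\mathcal A$ equals $h(x)-\gamma\mathbb Eh(x^+)$ for every input. It is a potential-based shaping term [20], which telescopes along trajectories. So, in our class, the relaxed LP is exact only for quadratic problems and their shaped versions. By (ii), adding one bounded obstacle of positive volume to a quadratic cost makes the extracted input suboptimal almost everywhere, however distant the obstacle is.

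The following examples show the role of the hypotheses. In each of them $K=0$, $k=0$ and $c=0$. The last two prescribe the value function and solve for the cost, as in the converse constructions of [10], [11].

**Example 1 (Singular dynamics).** Let $x_1^+=\psi_1$ and $x_2^+=x_1+u+\psi_2$, with standard Gaussian noise. Equations (6) and (7) remain valid. Since $AB=0$, their last terms are $B$-invariant, so the policy is preserved for every $g$. The optimal input minimizes $\frac12u^2+\gamma P_\psi g(0,x_1+u)$. It is not affine for $g=|x|^2+1+\cos x_2$.

**Example 2 (Zeros of the characteristic function).** Let $x^+=4x+u+\psi$ and $\gamma=1/10$, where $\psi$ is a Gaussian plus an independent uniform variable on $[-\frac18,\frac18]$. For $v=5x^2+\cos4\pi x+C$, we have

$$U=\gamma P_\psi v=\tfrac12y^2+\epsilon\cos4\pi y+\text{const},\qquad\epsilon\ne0 .$$

By (4) with $a=\zeta=\frac12$, the function $\mathcal SU(z)-z^2/4$ has period one. Hence $g(x)=v(x)-\mathcal SU(4x)$ is $x^2$ plus a bounded function. It satisfies Assumption 2 for large $C$, and then $v^*=v$.

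The operator $P_{4\psi}$ maps functions of period one to constants. So $\mathcal JU$ is constant, and therefore $\hat q-q^*$ is constant. Yet the optimal policy is not affine, because $U'$ is not affine.

**Example 3 (Nonlinear dynamics).** In $\mathbb R^3$, let $x^+=a(x)+u+\psi$, with $a(x)=(\cos x_3,\sin x_3,x_3)$ and standard Gaussian noise. For $g=|x|^2/(2\gamma)-x_3^2/4$, one finds

$$v^*=|x|^2/(2\gamma)+\text{const},\qquad q^*=v^*+|u+a(x)/2|^2 .$$

Exchanging minimum and expectation adds

$$\tfrac14\operatorname{Tr}\operatorname{Cov}a(y+\psi)=\tfrac14(2-e^{-1}),$$

which does not depend on $y$. Thus $q^*$ plus a constant is a fixed point of the relaxed operator, although the optimal policy $-a(x)/2$ is not affine.

## V. Synthesized Bellman Inequalities

To avoid reinitializing the system, the authors in [5] combine recorded transitions with weights $\alpha$ satisfying $\mathbf 1^\top\alpha=1$. This replaces the noise by $\bar\psi=\sum_i\alpha_i\psi_i$. If $\psi\sim\mathcal N(0,\Sigma)$ and the weights are independent of the noise, then $\bar\psi\sim\mathcal N(0,t\Sigma)$ with $t=\|\alpha\|_2^2$.

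We denote by $\mathrm{LP}_t$ the program (5) with this noise. For quadratic costs, every $\mathrm{LP}_t$ returns the optimal policy [5]. The next result shows that this property characterizes quadratic costs.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\psi\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Then $g$ is a.e. a quadratic in each of the following cases:

(i) $\operatorname{rank}B=n$, and $\mathrm{LP}_t$ is locally exact for one $t>0$;

(ii) $(A,B)$ is controllable, and $\mathrm{LP}_t$ is locally exact for $n$ distinct positive values of $t$, one of which is $1$.

*Proof.* (i) By Lemma 6, $D$ is constant. By (14) and Proposition 2, $V$ is a quadratic. Lemma 1(ii) and (8) give the same for $\bar U$ and $U$, and a.e. for $v^*$ and $g$.

(ii) Write $U_t$ for $\bar U$ and $N_t$ for $P_{\bar\psi}$, where $t$ ranges over the $n$ given values. By Theorem 1 and Lemma 6, each $U_t$ is $B$-quadratic.

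Let $\equiv$ denote equality of tempered distributions modulo polynomials. By Lemma 2(iii), equation (7) becomes $U_t\equiv\gamma N_t(g+U_t\circ\mathcal A)$. With $R_tf=\gamma N_t(f\circ\mathcal A)$, differentiation gives

$$\partial_\lambda U_t\equiv\gamma N_t\,\partial_\lambda g+R_t\,\partial_{F\lambda}U_t . \tag{18}$$

Let $\mathcal M$ be the subspace of those $\lambda$ with $\partial_\lambda U_t\equiv0$ for all $n$ values of $t$. It contains $\operatorname{im}B$. For $\lambda\in\mathcal M$, iterating (18) gives

$$\partial_{F^{-j}\lambda}U_t\equiv\gamma\sum_{i=0}^{j-1}R_t^iN_t\,\partial_{F^{i-j}\lambda}g .$$

By the Cayley–Hamilton theorem, $I=\sum_{j=1}^n\beta_jF^{-j}$ for some $\beta_j$. Taking this combination yields

$$\sum_{i=0}^{n-1}R_t^iN_tg_i\equiv0,$$

where the $g_i$ do not depend on $t$, and $g_0=\partial_\lambda g$.

The $i$-th term is the convolution of $\gamma^ig_i\circ\mathcal A^i$ with a Gaussian of covariance $t\Sigma_i$, where $\Sigma_i=\sum_{l=0}^iF^{-l}\Sigma(F^{-l})^\top$. Let $G_i$ be the Fourier transform of $\gamma^ig_i\circ\mathcal A^i$. Then

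$$\sum_{i=0}^{n-1}e^{-t\,\omega^\top\Sigma_i\omega/2}\,G_i=0\qquad\text{on }\{\omega\ne0\}.$$

For $\omega\ne0$, the numbers $\omega^\top\Sigma_i\omega$ are distinct. A nontrivial combination of $n$ distinct real exponentials has at most $n-1$ real zeros. So the coefficient matrix of these $n$ equations is invertible, and its inverse is smooth in $\omega\ne0$.

Hence $G_0$ is supported at the origin, that is, $\partial_\lambda g\equiv0$. By (18), $F\lambda\in\mathcal M$. Controllability now gives $\mathcal M=\mathbb R^n$. All first derivatives of $g$ are therefore polynomials, and (3) shows that $g$ is a.e. a quadratic. ∎

## VI. Conclusion

Under Assumptions 1–3, we have determined when the relaxed LP preserves the optimal policy of an affine system with quadratic input cost. It does so exactly when that policy is affine, and otherwise it errs at almost every state. For controllable systems with Gaussian noise, preservation at $n$ levels of data averaging, including the true level, forces the cost to be quadratic almost everywhere.

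These results concern the LP with all constraints and exact expectations. They do not bound the size of the loss, so they are compatible with the good performance observed at small noise in [4]. Non-quadratic input costs and input constraints remain open, as does a classification of the nonlinear systems, such as Example 3, for which the relaxation is exact.
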